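\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Lap}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Best, Worst and Typical Convergence Rates of a Distributed Algorithm Solving Linear Equations on Fixed Undirected Networks}
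\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm of Mou, Liu and Morse solves a linear system by local averaging and projection. This paper determines its convergence rate when the system is square and nonsingular, each agent holds one row, and the network is fixed, connected and undirected, with self loops. On every such network, orthogonal rows are exactly the fastest case, and equiangular rows are exactly the slowest case among unit rows with a given smallest singular value. The resulting error bound is optimal within a factor of three at every iteration. It replaces the walk bound of Cao, Gibson, Mou and Liu, which is shown to fail on long paths. For Gaussian systems, the convergence time has the order of the degree sum times the Kirchhoff index. After this scaling it has an explicit limit law, the same for all network sequences whose mean degree is sublinear or whose minimum degree diverges.
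\end{abstract}

\section{Introduction}
For many processes on networks, the effect of topology is captured by a single graph parameter. Algebraic connectivity plays this role for consensus \cite{fiedler,olfati}, and effective resistance does so for commute times of random walks \cite{aldousfill}. The question is harder when agents solve a linear equation $\A x=b$ together, because the network then interacts with the geometry of the rows of $\A$.

Mou, Liu and Morse \cite{mlm} gave an exponentially convergent algorithm for this task, closely related to constrained consensus \cite{nop}. Their rate estimate allows changing directed networks, but on $n$ agents the gap it guarantees is at most $n^{1-(n-1)^2}$, and they left its relation to the conditioning of $\A$ open. For fixed undirected networks, Cao, Gibson, Mou and Liu \cite{cao} stated a bound in terms of $\|\A^{-1}\|$ and the number of times a walk covers the network. They argued that small diameter, homogeneous degrees and high mean degree tend to help.

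Several related rate results are known. Anderson \emph{et al.} \cite{anderson} showed that the rate of a continuous-time version is at most the algebraic connectivity. Azizan-Ruhi \emph{et al.} \cite{azizan} computed rates when a central node does the averaging. Yi \emph{et al.} \cite{yi} bounded the rate on random networks by spectral radii of matrices acting on the joint state of all agents. Closest in spirit is the work of Jiang \emph{et al.} \cite{jiang} on a quantum consensus flow for linear equations. They bound its rate from below using algebraic connectivity, and find a quadratic form in the Laplacian pseudoinverse as the first correction at large gain.

This paper works in the setting of \cite{cao} and makes three contributions. First, we give the exact rate through an $n\times n$ matrix criterion, and an explicit formula for the convergence time within a factor of two. Second, we identify the exact best and worst equations on every network. This yields the optimal rate in the parameters used in \cite{cao}. It also shows that the bound stated there is too weak on complete graphs and false on long paths. Third, we prove that for Gaussian equations the topology acts through the degree sum times the Kirchhoff index, with a limit law under a mild degree condition. Directed and time-varying networks are not treated.

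Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The symbols $\circ$ and $\otimes$ are the entrywise and Kronecker products, and $\succeq$ is the semidefinite order. We write $\one$ for the all-ones vector, $e_i$ for a coordinate vector, and $\langle\cdot\rangle$ for an average over vertices. Section \ref{sec_alg} recalls the algorithm. Section \ref{sec_topo} states and discusses the two theorems, which are proved in Sections \ref{sec_proof} and \ref{sec_limit}. Section \ref{sec_end} concludes.

\section{The Projection Algorithm for Solving Linear Equations}
\label{sec_alg}
Let $n\ge2$, let $\A\in\mathbb{R}^{n\times n}$ be nonsingular, and put $x^*=\A^{-1}b$. Agent $i$ knows the row $A_i$ and the entry $b_i$. The agents are the vertices of a graph $\mathcal G$ with adjacency matrix $\mathcal A$.

\begin{assumption}
\label{as}
The network $\mathcal G$ is fixed, undirected and connected, and $\mathcal A$ is a zero-one matrix with ones on its diagonal.
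\end{assumption}

Let $d_i$ be the $i$th row sum of $\mathcal A$, so that the self loop is counted once. Define
\begin{gather*}
\D=\diag(d_i),\qquad \W=\D^{-1}\mathcal A,\qquad \Lap=\D-\mathcal A,\\
v=\textstyle\sum_i d_i,\qquad \pi_i=d_i/v .
\end{gather*}
Thus $\W$ is the transition matrix of the random walk on $\mathcal G$, and $\pi$ is its stationary distribution.

Let $\mathbf P_i$ be the orthogonal projection onto $\ker A_i$. Agent $i$ starts from any solution of $A_ix_i(0)=b_i$ and iterates \cite{mlm}
\begin{equation*}
x_i(t+1)=x_i(t)-\mathbf P_i\Big(x_i(t)-\sum_j \W_{ij}x_j(t)\Big).
\end{equation*}
The errors $y_i=x_i-x^*$ then satisfy
\begin{equation}
\label{err}
y_i(t+1)=\mathbf P_i\sum_j\W_{ij}y_j(t).
\end{equation}
We write this as $y(t+1)=\M y(t)$ on the space
\[
\mathcal Y=\{\mathrm{col}\{y_1,\dots,y_n\}: A_iy_i=0\text{ for all }i\},
\]
which has dimension $n^2-n$. If $\rho$ is the spectral radius of $\M$, the \emph{convergence time} is
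\[
T=T(\mathcal G,\A)=\frac1{1-\rho}.
\]

\section{Impacts of Network Topology on the Convergence Time}
\label{sec_topo}
\subsection{Theoretical Analysis}
The theorems use the following quantities.

\begin{definition}[Network Parameters]
Let $\lambda_2$ be the second smallest eigenvalue of $\Lap$. Let $0=\gamma_1<\gamma_2\le\dots\le\gamma_n$ be the eigenvalues of $\I-\W$, with eigenvectors $\phi_1=\one,\phi_2,\dots,\phi_n$ orthonormal for the weights $\pi$. Put
\[
\Z=\sum_{k\ge2}\frac{\phi_k\phi_k^\top}{\gamma_k},\qquad H=\max_j\Z_{jj},\qquad R=n\tr\Lap^+,
\]
where $\Lap^+$ is the pseudoinverse of $\Lap$.
\end{definition}

The entry $\Z_{jj}$ is the mean time for the stationary walk to hit $j$ \cite{aldousfill}. The \emph{Kirchhoff index} $R$ is the sum of the effective resistances over all unordered pairs of vertices \cite{klein}.

\begin{definition}[Gram Matrix]
Let $a_i=A_i^\top/\|A_i\|$ and $\C=[a_i^\top a_j]$. Put
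\begin{equation}
\label{theta}
\Theta=\max_{u\ne0}\frac{u^\top(\C\circ\Z)u}{u^\top\C u}.
\end{equation}
\end{definition}

Rescaling the coordinates of $u$ shows that $\C$ may be replaced by $\A\A^\top$ in \eqref{theta}.

\begin{definition}[Equiangular System]
For $0<s\le1$, let $\E_s=s\I+(1-s)\one\one^\top$ and $T_s=T(\mathcal G,\E_s^{1/2})$.
\end{definition}

The rows of $\E_s^{1/2}$ are unit vectors with all pairwise inner products equal to $1-s$. Its smallest singular value is $\sqrt s$, and $s=1$ gives orthogonal rows.

\begin{theorem}[Optimal Convergence Bound]
\label{th_bound}
Let Assumption \ref{as} hold, let $\A$ be nonsingular, and let $0<s\le\lambda_{\min}(\C)$.

(a) For every agent $i$, every $t\ge0$ and every $y(0)\in\mathcal Y$,
\begin{equation}
\label{point}
\|y_i(t)\|\le 3\Big(1-\frac1T\Big)^t\max_j\|y_j(0)\|.
\end{equation}
Some $y(0)\neq0$ satisfies $y(t)=(1-1/T)^ty(0)$ for all $t$.

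(b) The convergence time is given by
\begin{equation}
\label{exact}
\frac1T=\sup\{g\in(0,\gamma_2):\C\circ(g\D-\Lap)^{-1}\succ0\},
\end{equation}
and it satisfies
\begin{equation}
\label{two}
\Theta\le T\le\Theta+1/\gamma_2\le2\Theta .
\end{equation}

(c) Orthogonal and equiangular rows are extremal:
\begin{equation}
\label{extremal}
T_1\le T\le T_s .
\end{equation}

(d) With $\kappa=\|\A\|\|\A^{-1}\|$, we have $H\le T\le(\kappa^2+1)H$. Moreover,
\begin{equation}
\label{worst}
\max\Big\{H,\frac{1-s}{s}\frac{v}{\lambda_2}\Big\}\le T_s\le\frac{1-s}{s}\frac{v}{\lambda_2}+3H .
\end{equation}
\end{theorem}

The bound of \cite{cao} depends on $\A$ through
\[
\varphi=(\sqrt n\,\tau\|\A^{-1}\|)^{-2},\qquad \tau=\max_i\|A_i\|.
\]
Since $\sum_i(a_i^\top x)^2\ge\|\A x\|^2/\tau^2\ge n\varphi\|x\|^2$, we may take $s=n\varphi$. This gives
\begin{equation}
\label{opt}
\|y_i(t)\|\le3\,(1-1/T_{n\varphi})^t\max_j\|y_j(0)\| .
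\end{equation}
The matrix $\E_s^{1/2}$ has $n\varphi=s$. Hence no bound on $\max_i\|y_i(t)\|/\max_j\|y_j(0)\|$ in terms of $\mathcal G$, $\varphi$ and $t$ can improve \eqref{opt} by more than the factor $3$, on any network or at any time.

By part (d), well-conditioned equations are governed by $H$, and the worst equations with $s\le 1/2$ by $v/(s\lambda_2)$ up to an additive multiple of $H$ and a factor of two. Random equations are governed by a third parameter.

\begin{theorem}[Limit Law]
\label{th_limit}
For each $n$, let $\mathcal G$ be a deterministic network on $n$ vertices satisfying Assumption \ref{as}, and let $\A$ have independent standard normal entries. Let $n\to\infty$.

(a) Both $T/(vR)$ and $vR/T$ are bounded in probability.

(b) If $\langle d\rangle=o(n)$ or $\min_id_i\to\infty$, then
\[
\frac{n\,T}{vR\,\|\A^{-1}\|^2}\to1\quad\text{in probability},
\]
and for every $x>0$,
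\begin{equation}
\label{law}
\Pr(T\le x\,vR)\to\exp\Big(-\frac1{2x}-\frac1{\sqrt x}\Big).
\end{equation}
\end{theorem}

In particular, suppose two network sequences as in (b) solve the same Gaussian equation. Then the ratio of their convergence times is asymptotic to the ratio of their values of $vR$. This lets us examine the three criteria of \cite{cao}. Lemma \ref{lm_green} below shows that
\begin{equation}
\label{degrees}
\Big(1-\frac1n\Big)^2\langle d\rangle\Big\langle\frac1{d-1}\Big\rangle\le\frac{vR}{n^3}\le\frac{\langle d\rangle\langle 1/d\rangle}{\gamma_2}.
\end{equation}

\subsubsection{Diameter}
Effective resistance is at most graph distance, so $vR\le\frac12n^3\langle d\rangle\,\mathrm{diam}(\mathcal G)$. A small diameter is therefore a useful guarantee for sparse networks. The last example below shows that it is not enough for dense ones.

\subsubsection{Degree Distribution}
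When $\gamma_2$ is bounded away from zero, $vR$ has the order $n^3\langle d\rangle\langle1/d\rangle$. The cost of heterogeneity is then the ratio of the arithmetic to the harmonic mean degree. By \eqref{degrees}, no network avoids this cost.

\subsubsection{Mean Degree}
By Jensen's inequality, \eqref{degrees} gives $vR\ge n^2(n-1)$, which the complete graph attains. Regular expanders of bounded degree are within a constant factor of this value. Adding edges to them can thus gain only a constant factor. This agrees with the good performance of sparse random regular graphs observed in \cite{cao}.

\subsection{Examples}
We first recall the bound of \cite{cao}. A walk has \emph{order} $r$ if it is cut into $r$ consecutive pieces, each of which visits every vertex and cannot be cut into two pieces that both do so. A walk that misses a vertex has order $0$. Up to a factor independent of $t$, the stated bound on $\|y_i(t+1)\|$ is
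\begin{equation}
\label{old}
\Ex\,(1-\varphi)^{nr/2},
\end{equation}
where $r$ is the order of a random walk of length $t$ from $i$.

\emph{Complete graph.} Here
\[
\C\circ(g\D-\Lap)^{-1}=\frac{\C-ng\I}{v\,g(1-g)},
\]
so \eqref{exact} recovers the known value $T=n/\lambda_{\min}(\C)$ for central averaging (cf.\ \cite{azizan}). For unit rows this is $1/\varphi$. Covering the graph takes about $n\log n$ steps on average, so by Jensen's inequality the time scale of \eqref{old} is at least of order $(\log n)/\varphi$.

\emph{Path.} Take the path with self loops and $\A=\E_{1/2}^{1/2}$, so that $\varphi=1/(2n)$. The commute time between the two ends is $v(n-1)<3n^2$ \cite{aldousfill}, and it bounds the mean cover time from any vertex. A block of $6n^2$ steps therefore covers the path with probability at least $1/2$, whatever the past.

If $k$ disjoint blocks cover the path, then $k\le2r$. Indeed, each piece contains at most one such block, and each cut splits at most one. So \eqref{old} is at most
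\[
\Ex\,e^{-k/8}\le\Big(\frac{1+e^{-1/8}}2\Big)^{\lfloor t/(6n^2)\rfloor}\le e^{-\lfloor t/(6n^2)\rfloor/17}.
\]
This would force $T\le102n^2+1$. But $v=3n-2$ and $\lambda_2<10/n^2$, so \eqref{worst} gives $T\ge(3n-2)n^2/10$. The bound of \cite{cao} thus fails for all $n\ge400$, and its exponent is off by a factor of order at least $n$. The gap in its proof is that an inequality for all rows tested against one vector is applied to rows tested against different iterates.

\emph{Two cliques and a tree.} Join two cliques of nearly equal size by one edge. Then $v\ge n^2/2$ and $R\ge\lfloor n^2/4\rfloor$. A balanced binary tree has $vR=O(n^3\log n)$. The first network has smaller diameter, higher mean degree and more homogeneous degrees. Nevertheless, by Theorem \ref{th_limit}, it is slower on Gaussian equations by a factor of order at least $n/\log n$, with probability tending to one.

\section{Proof of the Bound Theorem}
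\label{sec_proof}
The proof rests on a count of dimensions: the consensus vectors form a space of dimension $n$, and $\mathcal Y$ is cut out by exactly $n$ constraints. This turns the eigenvalue problem for $\M$ into a condition that is linear in $\C$. We begin with three lemmas.

\begin{lemma}[Green Matrix]
\label{lm_green}
We have
\begin{equation}
\label{green}
\Z=v(\I-\one\pi^\top)\Lap^+(\I-\pi\one^\top)
\end{equation}
and $1/\gamma_2\le H\le2vR/n$. Moreover, \eqref{degrees} holds.
\end{lemma}

\begin{proof}
Orthonormality gives $\sum_k\phi_k\phi_k^\top=v\D^{-1}$, and $\Lap\phi_k=\gamma_k\D\phi_k$. So both sides of \eqref{green} solve $\Lap\mathbf X=v(\I-\pi\one^\top)$ with $\pi^\top\mathbf X=0$. This solution is unique. Next,
\begin{gather*}
1/\gamma_2\le\textstyle\sum_{k\ge2}1/\gamma_k=\sum_j\pi_j\Z_{jj}\le H,\\
\Z_{jj}\le v\|e_j-\pi\|^2\tr\Lap^+\le2vR/n .
\end{gather*}

By \eqref{green}, the quadratic forms of $\Z$ and $v\Lap^+$ agree on $\one^\perp$. Hence $v\tr\Lap^+\le\tr\Z\le\sum_j v/(d_j\gamma_2)$, which is the upper bound in \eqref{degrees}. The lower bound follows by summing over $j$, since Cauchy--Schwarz gives
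\[
(1-1/n)^2=\big((\Lap\Lap^+)_{jj}\big)^2\le(d_j-1)\Lap^+_{jj}.\qedhere
\]
\end{proof}

Define $\|y\|_\pi^2=\sum_i\pi_i\|y_i\|^2$ and
\begin{equation}
\label{gamma}
\gamma=\min_{0\ne y\in\mathcal Y}\frac{y^\top(\Lap\otimes\I)y}{y^\top(\D\otimes\I)y}.
\end{equation}

\begin{lemma}[Spectral Gap]
\label{lm_gap}
We have $0<\gamma\le\gamma_2$ and $\gamma\le\min_i\pi_i$. Moreover, $\rho=1-\gamma$ is an eigenvalue of $\M$, and $\|y(t)\|_\pi\le\rho^t\|y(0)\|_\pi$.
\end{lemma}

\begin{proof}
If the numerator in \eqref{gamma} vanishes, all $y_i$ equal one vector of $\ker\A$. Hence $\gamma>0$. The quotient is at most $\gamma_2$ on $\mathrm{span}\{\phi_1,\phi_2\}\otimes\mathbb R^n$. This space has dimension $2n$, so it meets $\mathcal Y$ nontrivially, and $\gamma\le\gamma_2$.

Let $j$ have minimum degree. Take $y_j=0$ and $y_i=\A^{-1}e_j$ for $i\ne j$. This vector lies in $\mathcal Y$, and its quotient is $(d_j-1)/(v-d_j)$. That is at most $d_j/v$ because $d_j^2\le v$.

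For the inner product of $\|\cdot\|_\pi$, the map $\W\otimes\I$ is self-adjoint and $\M$ is its orthogonal compression to $\mathcal Y$. So $\M$ is self-adjoint, with largest eigenvalue $1-\gamma\ge1-1/n$. Since $\W_{ii}\ge1/n$, Gershgorin's theorem bounds the eigenvalues of $\W$, and hence those of $\M$, below by $-1+2/n$. The remaining claims follow.
\end{proof}

Thus $T=1/\gamma$. For $0<g<\gamma_2$, put
\begin{equation}
\label{resolvent}
\K(g)=v(g\D-\Lap)^{-1}=\frac{\one\one^\top}{g}-\sum_{k\ge2}\frac{\phi_k\phi_k^\top}{\gamma_k-g}.
\end{equation}
The next lemma applies the classical inertia argument for constrained quadratic forms; see \cite{chabrillac}.

\begin{lemma}[Inertia]
\label{lm_inertia}
Let $0<g<\gamma_2$. Then $g<\gamma$ if and only if $\C\circ\K(g)\succ0$.
\end{lemma}

\begin{proof}
The matrix $\mathbf S=(\Lap-g\D)\otimes\I$ has $n$ negative and $n^2-n$ positive eigenvalues. By \eqref{gamma}, $g<\gamma$ means that $\mathbf S$ is positive definite on $\mathcal Y$.

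Define the injective map $\B u=\mathrm{col}\{u_1a_1,\dots,u_na_n\}$, so that $\mathcal Y=\ker\B^\top$. The range $\mathcal X$ of $\mathbf S^{-1}\B$ has dimension $n$, and $x^\top\mathbf Sy=0$ for all $x\in\mathcal X$ and $y\in\mathcal Y$. The form $\mathbf S$ on $\mathcal X$ has the matrix
\[
\B^\top\mathbf S^{-1}\B=-\C\circ\K(g)/v .
\]

If $\mathbf S$ is definite on either $\mathcal X$ or $\mathcal Y$, then $\mathcal X\cap\mathcal Y=\{0\}$. In that case $\mathbb R^{n^2}=\mathcal X\oplus\mathcal Y$, and by Sylvester's law the inertias of the two restrictions add up to that of $\mathbf S$. Therefore $\mathbf S$ is positive definite on $\mathcal Y$ exactly when it is negative definite on $\mathcal X$.
\end{proof}

We also use the Schur product theorem \cite{horn}: the entrywise product of positive semidefinite matrices is positive semidefinite. In particular, if $\Y\succeq0$ has unit diagonal and $\mathbf X\succ0$, then $\Y\circ\mathbf X\succeq\lambda_{\min}(\mathbf X)\I\succ0$.

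\begin{proof}[Proof of Theorem \ref{th_bound}]
\emph{Part (b).} Lemmas \ref{lm_gap} and \ref{lm_inertia} give \eqref{exact}. The sum in \eqref{resolvent} lies between $\Z$ and $\Z/(1-g/\gamma_2)$ in the semidefinite order. Hence
\[
\frac{\C}{g}-\frac{\C\circ\Z}{1-g/\gamma_2}\preceq\C\circ\K(g)\preceq\frac{\C}{g}-\C\circ\Z .
\]
If $g<\gamma$, the right side is positive definite, so $1/g>\Theta$. This proves $T\ge\Theta$. If $1/g>\Theta+1/\gamma_2$, then $g<\gamma_2$ and the left side is positive definite, so $g<\gamma$. This proves $T\le\Theta+1/\gamma_2$. Finally, taking $u=e_j$ in \eqref{theta} gives $\Theta\ge H\ge1/\gamma_2$.

\emph{Part (c).} If $s=1$, then $\C=\I$ and \eqref{exact} gives $T=T_1$. Otherwise $\C'=(\C-s\I)/(1-s)$ is positive semidefinite with unit diagonal, and $\C=\C'\circ\E_s$. Let $0<g<1/T_s$. Lemma \ref{lm_inertia} for the equiangular system gives $\E_s\circ\K(g)\succ0$. Therefore
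\[
\C\circ\K(g)=\C'\circ\big(\E_s\circ\K(g)\big)\succ0,
\]
and $g<1/T$. This proves $T\le T_s$.

If $0<g<1/T$, then $\C\circ\K(g)\succ0$. Its diagonal part $\I\circ\K(g)$ is then positive definite, so $g<1/T_1$. This proves $T_1\le T$.

\emph{Part (d).} We have already seen that $T\ge H$. The Schur product theorem gives $(\A\A^\top)\circ\Z\preceq\|\A\|^2H\I$. So $\Theta\le\kappa^2H$ and $T\le(\kappa^2+1)H$.

Now take $\C=\E_s$ and write $F=v/\lambda_2$. For a vector $u$ with $c=\one^\top u$,
\begin{align*}
u^\top\E_su&=s\|u\|^2+(1-s)c^2,\\
u^\top(\E_s\circ\Z)u&=s\textstyle\sum_i\Z_{ii}u_i^2+(1-s)u^\top\Z u .
\end{align*}
A unit eigenvector of $\Lap$ for $\lambda_2$ has $c=0$ and, by \eqref{green}, $u^\top\Z u=F$. Hence $T_s\ge\Theta\ge(1-s)F/s$.

For the upper bound, write $u=u_0+c\one/n$ with $u_0\perp\one$. We have $u_0^\top\Z u_0\le F\|u\|^2$ and $\one^\top\Z\one\le n^2H$. The triangle and Cauchy--Schwarz inequalities give
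\begin{align*}
(1-s)u^\top\Z u&\le(1-s)\big(\sqrt F\|u\|+\sqrt H|c|\big)^2\\
&\le\Big(\frac{1-s}sF+H\Big)u^\top\E_su .
\end{align*}
Also $s\sum_i\Z_{ii}u_i^2\le Hu^\top\E_su$. Thus $\Theta\le(1-s)F/s+2H$, and \eqref{two} with $1/\gamma_2\le H$ yields \eqref{worst}.

\emph{Part (a).} An eigenvector for $\rho$ gives the second claim. For \eqref{point}, scale so that $\max_j\|y_j(0)\|=1$. If $T\le9$, Lemma \ref{lm_gap} gives $\pi_i\ge1/9$, so $\|y_i(t)\|\le3\|y(t)\|_\pi\le3\rho^t$.

Let $T>9$, and let $q$ be the least integer with $2q-1\ge T/2$. Then
\[
\rho^{-2q}\le\exp\frac{T/2+3}{T-1}\le e^{15/16}.
\]
By \eqref{err}, $\|y_i(t+1)\|\le\sum_j\W_{ij}\|y_j(t)\|$. For $t<q$ this gives $\|y_i(t)\|\le1\le3\rho^t$. For $t\ge q$, Cauchy--Schwarz and reversibility give
\begin{align*}
\|y_i(t)\|^2&\le\Big(\sum_j(\W^q)_{ij}\|y_j(t-q)\|\Big)^2\\
&\le\frac{(\W^{2q})_{ii}}{\pi_i}\,\rho^{2t-2q}.
\end{align*}

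Put $\beta_k=1-\gamma_k$, so that $(\W^m)_{ii}/\pi_i=\sum_k\beta_k^m\phi_k(i)^2$. This sum is nonnegative for $m=2q-1$, so its positive terms outweigh its negative terms. For $k\ge2$ with $\beta_k>0$ we have $\beta_k^m\le1/(em\gamma_k)$. Since $\Z_{ii}\le T$,
\begin{align*}
\frac{(\W^{2q})_{ii}}{\pi_i}&\le2\sum_{\beta_k>0}\beta_k^{2q-1}\phi_k(i)^2\\
&\le2+\frac{2\Z_{ii}}{e(2q-1)}\le2+\frac4e .
\end{align*}
As $(2+4/e)e^{15/16}<9$, the bound \eqref{point} follows.
\end{proof}

\begin{remark}
For $\A=\I$, the $j$th coordinate of the error evolves by the random walk killed at $j$. In this case \eqref{two} reduces to the comparison of stationary and quasi-stationary mean hitting times due to Aldous and Brown \cite{aldousbrown}. Part (b) extends that comparison to arbitrary independent rows.
\end{remark}

\section{Proof of the Limit Theorem}
\label{sec_limit}
We evaluate \eqref{theta} in the eigenbasis of
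\[
\V=\frac1n\A\A^\top=\sum_k\mu_ku_ku_k^\top,\qquad\mu_1\le\dots\le\mu_n .
\]
By rotation invariance, $\mathbf U=[u_1,\dots,u_n]$ can be taken Haar distributed on the orthogonal group and independent of $\mu=(\mu_k)$. Put $\xi_k=n^2\mu_k$, so that $\xi_1=n/\|\A^{-1}\|^2$.

We use two published facts \cite{edelman}. First, $\mu_n\to4$ in probability. Second, for $x>0$,
\begin{equation}
\label{edel}
\Pr(\xi_1\ge x)\to e^{-x/2-\sqrt x}.
\end{equation}
Since $\frac1n\tr\V$ has mean $1$ and variance $2/n^2$, the event
\[
\Omega=\Big\{\mu_n\le5,\ \Big|\frac1n\sum_k\mu_k-1\Big|\le n^{-1/2}\Big\}
\]
has probability tending to one. Define
\begin{gather*}
\N=\Lap^+/\tr\Lap^+,\qquad\eta=\max_i\N_{ii},\\
X_{kl}=n\,u_k^\top(\V\circ\N)u_l .
\end{gather*}
Note that $\N\succeq0$, $\tr\N=1$ and $\N\one=0$. Let $\Lambda$ be the largest eigenvalue of the matrix $[X_{kl}/\sqrt{\xi_k\xi_l}]$.

\begin{lemma}[Reduction]
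\label{lm_red}
$\big|\sqrt{T/(vR)}-\sqrt\Lambda\big|\le3/\sqrt n$.
\end{lemma}

\begin{proof}
Let $\|\A^\top u\|=1$ and $\Y=\diag(u)\A$. By \eqref{green},
\[
u^\top\big((\A\A^\top)\circ\Z\big)u=v\big\|(\Lap^+)^{1/2}(\Y-\pi u^\top\A)\big\|_F^2 .
\]
The maximum of the left side over such $u$ is $\Theta$. Expanding $u$ in the basis $(u_k)$ shows that the maximum of
\[
\|(\Lap^+)^{1/2}\Y\|_F^2=u^\top\big((\A\A^\top)\circ\Lap^+\big)u
\]
is $R\Lambda$. Also $\|(\Lap^+)^{1/2}\pi u^\top\A\|_F^2=\pi^\top\Lap^+\pi\le R/n$. The triangle inequality gives $|\sqrt{\Theta/(vR)}-\sqrt\Lambda|\le n^{-1/2}$. Finally, $0\le T-\Theta\le2vR/n$ by \eqref{two} and Lemma \ref{lm_green}.
\end{proof}

\begin{lemma}[Concentration]
\label{lm_conc}
There is an absolute constant $c$ such that, for $n\ge4$ and all $k,l$, on $\Omega$,
\[
\Ex\big[(X_{kl}-\delta_{kl})^2\mid\mu\big]\le c\,(\eta+n^{-1/2}).
\]
\end{lemma}

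\begin{proof}
We first record an estimate. Let $\Q$ be a random traceless symmetric operator in dimension $q\ge2$, with law invariant under orthogonal conjugation. The traceless symmetric operators form an irreducible representation of the orthogonal group, of dimension $q(q+1)/2-1\ge q^2/2$. The second moment operator of $\Q$ is symmetric and commutes with this action, so it is scalar. Thus, for fixed $\Y$,
\begin{equation}
\label{iso}
\Ex(\tr\Q\Y)^2\le2q^{-2}\|\Y\|_F^2\,\Ex\|\Q\|_F^2 .
\end{equation}

Now condition on $\mu$ in $\Omega$. Let $\bar\mu$ be the mean of the $\mu_p$ with $p\notin\{k,l\}$, so that $\bar\mu=1+O(n^{-1/2})$. Write
\begin{equation}
\label{split}
\V=\bar\mu\I+\Q+\sum_{p\in\{k,l\}}(\mu_p-\bar\mu)u_pu_p^\top,
\end{equation}
where $\Q=\sum_{p\notin\{k,l\}}(\mu_p-\bar\mu)u_pu_p^\top$. We estimate the contribution of each term to $X_{kl}$. Recall that a coordinate of a uniform unit vector has $2m$th moment $O(n^{-m})$ for fixed $m$.

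\emph{First term.} Its contribution is $\bar\mu(\delta_{kl}+nu_k^\top\mathbf\Delta u_l)$, where $\mathbf\Delta=\I\circ\N-\I/n$. This matrix is traceless, and $\|\mathbf\Delta\|_F^2\le\sum_i\N_{ii}^2\le\eta$. Applying \eqref{iso} to $\mathbf U^\top\mathbf\Delta\mathbf U$ gives $\Ex(nu_k^\top\mathbf\Delta u_l)^2\le2\eta$.

\emph{Second term.} Its contribution is $n\tr\Q\Y$, where $\Y=\diag(u_k)\N\diag(u_l)$. Given $u_k$ and $u_l$, the operator $\Q$ is traceless and invariant in law on their orthogonal complement, which has dimension $q\ge n-2$. We have $\|\Q\|_F^2\le25q$, and $\Ex\|\Y\|_F^2=O(n^{-2})$ because $\|\N\|_F\le1$. Apply \eqref{iso} with the compression of $\Y$ to that complement. The contribution has second moment $O(1/n)$.

\emph{Third term.} Each summand contributes
\[
n(\mu_p-\bar\mu)\,(u_k\circ u_p)^\top\N(u_l\circ u_p).
\]
By Cauchy--Schwarz, it suffices to estimate $w^\top\N w$ for $w=u_k\circ u_p$ and for $w=u_l\circ u_p$. The coordinates of $w$ are exchangeable, with $\Ex w_i^2=O(n^{-2})$ and $\Ex w_i^6=O(n^{-6})$. Hence $\Ex ww^\top=\alpha\I+\beta\one\one^\top$ with $\alpha=O(n^{-2})$. Since $\N\one=0$ and $\tr\N=1$, we get $\Ex\,w^\top\N w=\alpha$. Also $\Ex\|w\|^6\le n^2\sum_i\Ex w_i^6=O(n^{-3})$. Using $w^\top\N w\le\|w\|^2$,
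\[
\Ex(w^\top\N w)^2\le(\Ex\,w^\top\N w)^{1/2}(\Ex\|w\|^6)^{1/2}=O(n^{-5/2}).
\]
So this contribution has second moment $O(n^{-1/2})$. Adding the three estimates proves the lemma.
\end{proof}

\begin{lemma}[Inverse Trace]
\label{lm_trace}
The sum $\sum_k1/\xi_k=\|\A^{-1}\|_F^2/n$ is bounded in probability.
\end{lemma}

\begin{proof}
This is standard; we use a Gaussian test vector as in \cite{sst}. Let $z$ be a standard normal vector independent of $\A$. The number $1/\|\A^{-1}e_1\|$ is the distance from the first row to the span of the others. By rotation invariance, $\|\A^{-1}z\|$ therefore has the law of $\|z\|/|\zeta|$, with $\zeta$ an independent standard normal variable.

Given $\A$, the variable $\|\A^{-1}z\|^2$ has mean $\|\A^{-1}\|_F^2$ and second moment at most $3\|\A^{-1}\|_F^4$. By the Paley--Zygmund inequality, it exceeds half its mean with probability at least $1/12$. So
\[
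\Pr(\|\A^{-1}\|_F^2>xn)\le12\Pr(\|z\|^2/n>x\zeta^2/2).
\]
The right side tends to zero as $x\to\infty$, uniformly in $n$.
\end{proof}

\begin{lemma}[No Dominant Vertex]
\label{lm_eta}
\[
\eta\le\min\Big\{\frac4{\min_jd_j-1},\ \frac{\sqrt{8v}}{n-1}\Big\}.
\]
\end{lemma}

\begin{proof}
Choose $i$ maximizing $\ell=\Lap^+_{ii}$. Put $h=\Lap^+e_i$ and $\omega=\tr\Lap^+$. Then $\eta=\ell/\omega$, $h_i=\ell$ and $\Lap h=e_i-\one/n$. Since $(\Lap^+)^2\preceq\omega\Lap^+$, we have $\|h\|^2\le\omega\ell$. Cauchy--Schwarz for the nonzero eigenvalues of $\Lap$ gives
\[
\omega\ge(n-1)^2/(v-n)\ge1/2 .
\]

Let $k=d_i-1$. As $(\Lap h)_i\le1$, the mean of $h$ over the $k$ other neighbors of $i$ is at least $\ell-1/k$. If $\ell\ge2/k$, then $\omega\ell\ge\|h\|^2\ge k\ell^2/4$, so $\eta\le4/k$. Otherwise $\eta\le2\ell<4/k$. This proves the first bound.

For the second, take an edge $\{a,b\}$ with $h_a>h_b$, and sum $\Lap h$ over $\{j:h_j\ge h_a\}$. The result is at most $1$. It equals the sum of the drops of $h$ along the edges leaving this set, and these are all positive. Hence $h$ changes by at most $1$ along any edge.

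Since $\one^\top h=0$, some simple path leads from $i$ to a vertex where $h\le0$. Its first $\lfloor\ell/2\rfloor+1$ vertices have $h\ge\ell/2$. Thus $\omega\ell\ge\ell^3/8$, and $\eta\le\sqrt{8/\omega}\le\sqrt{8v}/(n-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_limit}]
Compare the matrix defining $\Lambda$ with $\diag(1/\xi_k)$. Weyl's inequality gives
\[
\Big(\Lambda-\frac1{\xi_1}\Big)^2\le\sum_{k,l}\frac{(X_{kl}-\delta_{kl})^2}{\xi_k\xi_l}.
\]
So by Lemma \ref{lm_conc}, on $\Omega$,
\begin{equation}
\label{final}
\Ex\Big[\Big(\Lambda-\frac1{\xi_1}\Big)^2\,\Big|\,\mu\Big]\le c(\eta+n^{-1/2})\Big(\sum_k\frac1{\xi_k}\Big)^2 .
\end{equation}

Under either condition in (b), Lemma \ref{lm_eta} gives $\eta\to0$. Lemma \ref{lm_trace} and the conditional Markov inequality then give $\Lambda-1/\xi_1\to0$ in probability. By \eqref{edel}, $\xi_1$ converges in law to a continuous distribution on $(0,\infty)$. Lemma \ref{lm_red} now shows that $\xi_1T/(vR)\to1$ in probability, and \eqref{law} follows from \eqref{edel}.

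For (a), we have $\eta\le1$ on every network. So \eqref{final} and Lemma \ref{lm_trace} show that $\Lambda$ is bounded in probability. In the other direction, $\Lambda\ge X_{11}/\xi_1$. The estimates for the last two terms of \eqref{split} do not involve $\eta$, and they show that
\[
X_{11}-\bar\mu\,n\sum_i\N_{ii}u_1(i)^2\to0
\]
in probability, where $\bar\mu\to1$. Represent $u_1$ as $z/\|z\|$ with $z$ standard normal, so that $\|z\|^2/n\to1$. By Jensen's inequality,
\[
\Ex\Big(\sum_i\N_{ii}z_i^2\Big)^{-1/4}\le\Ex|z_1|^{-1/2}<\infty .
\]
Hence $1/X_{11}$ is bounded in probability, and so is $1/\Lambda$. Lemma \ref{lm_red} transfers both bounds to $T/(vR)$.
\end{proof}

\section{CONCLUSIONS}
\label{sec_end}
For square nonsingular equations on a fixed connected undirected network, the rate of the projection algorithm is determined by the entrywise product of the Gram matrix of the rows with a resolvent of the network. This identifies the exact best and worst equations and gives an error bound that is optimal within a factor of three.

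The relevant network parameter depends on the equations to be solved. It is the hitting time $H$ for well-conditioned equations, the ratio $v/\lambda_2$ for the worst ill-conditioned ones, and the product $vR$ for Gaussian ones. The inertia argument uses both the symmetry of the network and the independence of the rows, so directed networks and redundant equations would need other methods.

\end{document}
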